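\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb, amsfonts, amsthm, amsmath}
\usepackage{enumerate}
\usepackage[english]{babel}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pc}{P_{\mathrm{cont}}}
\newcommand{\Pl}{P_{\mathrm{lin}}}
\newcommand{\Po}{P_{\mathrm{OU}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Nonlinear stochastic systems are nearly as contained as their
  worst linearization}
\author{Claude}
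\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Known estimates of the probability that a contracting stochastic
  system stays in a tube describe the drift by a single rate. In this
  paper, we bound this probability by that of the worst
  \emph{linearization}: a linear system whose matrix is a deterministic
  function of time, with values in the set of Jacobians of the drift.
  The noise is additive and the drift is $C^1$ and one-sided Lipschitz.
  No contraction or symmetry is assumed, and the tube is centred on a
  suitable deterministic path. The comparison is exact for quadratic
  penalties. For constraints at $N$ instants, it costs a factor
  $\kappa>1$ in the radii and $(1-\kappa^{-2})^N$ in the probability.
  In continuous time, with isotropic noise, it costs a factor
  $1+\epsilon$ in the radius and in the exponent, and a constant per
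  short time interval. No constant depends on the dimension. For
  isotropic noise and given bounds on the partial sums of the
  eigenvalues of the symmetrized Jacobian, the worst linearization can
  be replaced by the diagonal Ornstein-Uhlenbeck process with the same
  rates. If these rates are nonnegative, the maximal distance between
  two independent trajectories with the same starting point is
  stochastically dominated by a universal multiple of the maximal norm
  of that process. The main tool is Gromov's waist inequality.
\end{abstract}

\section{Introduction}

Let $X$ solve the Stochastic Differential Equation (SDE)
\begin{equation}
  \label{eq:sde}
  dX_t=f(t,X_t)\,dt+\sigma\,dB_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $B$ is a standard Brownian motion and $\sigma$ a constant matrix.
We call the noise \emph{isotropic} if $\sigma$ is a positive scalar.
The drift $f$ is measurable and $C^1$ in $x$, and both $f$ and its
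Jacobian $\partial_xf$ are locally bounded. For a matrix $J$, let
$\lambda_1(J)\geq\dots\geq\lambda_d(J)$ be the eigenvalues of its
symmetric part. We fix a set $\J$ of matrices that contains all the
values of $\partial_xf$, and we assume throughout that, for some
$\beta\geq0$,
\begin{equation}
  \label{eq:beta}
  \forall J\in\J,\quad \lambda_1(J)\leq\beta .
\end{equation}

We are interested in the \emph{containment} probability
\[
  \Pc(R,T):=\sup_y\ \P\Big(\sup_{t\leq T}|X_t-y_t|\leq R\Big),
\]
where $|\cdot|$ is the Euclidean norm and the \emph{centre} $y$ ranges
over deterministic piecewise continuous paths. If $Y$ is an independent
copy of $X$, then
\begin{equation}
  \label{eq:two}
  \P\Big(\sup_{t\leq T}|X_t-Y_t|\leq 2R\Big)\geq \Pc(R,T)^2 .
\end{equation}
In the \emph{odd case}, where $x_0=0$ and $f(t,\cdot)$ is odd, all our
lower bounds hold with the centre $y\equiv0$.

Such probabilities measure how long a model can be trusted when it is
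valid only near a reference trajectory~\cite{kushner}. Pham, Mallein and
Slotine~\cite{pms} bounded them by comparing radial pull strengths. For
a system that contracts at rate $\lambda$, they showed that $X-Y$ is at
least as contained as an isotropic Ornstein-Uhlenbeck process of rate
$\lambda$. This estimate treats every direction as if it were the
weakest one.

Deterministic contraction theory~\cite{ls} rests on a more general
principle: the behaviour of a nonlinear system can be read off its
variational equation. In this paper, we establish this principle for
containment probabilities. Call \emph{linearization} any
\emph{deterministic}, measurable, locally bounded function
$t\mapsto J_t\in\J$, and let $\xi^J$ be the Gaussian process
\[
  d\xi^J_t=J_t\,\xi^J_t\,dt+\sigma\,dB_t,\qquad \xi^J_0=0 .
\]
Set
\[
  \Pl(R,T):=\inf_J\P\Big(\sup_{t\leq T}|\xi^J_t|\leq R\Big),\qquad
  S(\tau)^2:=\sup_J\E\sup_{t\leq\tau}|\xi^J_t|^2 .
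\]
Each $\xi^J$ is itself a system of the form~\eqref{eq:sde}, and its best
centre is $0$ by Anderson's inequality. Thus no lower bound on $\Pc$
that uses only $\J$ and $\sigma$ can exceed $\Pl$. We show that this
limit is nearly reached.

\begin{enumerate}
\item For any $\sigma$, the comparison is exact when the tube is
  replaced by a quadratic penalty. For constraints at $N$ instants, it
  holds after multiplying the radii by any $\kappa>1$ and the
  probability by $(1-\kappa^{-2})^N$ (Theorem~\ref{thm:sampled}).
\item For isotropic noise and $\epsilon\in(0,1]$, one has
  \[
    \Pc\big((1+\epsilon)R,T\big)\geq e^{-KT/\tau}\,\Pl(R,T)^{1+\epsilon}
  \]
  whenever $\tau\leq T$, $S(\tau)\leq R/K$ and $\beta\tau\leq1/K$. The
  constant $K$ depends on $\epsilon$ only. Moreover,
  $\Pc(CR,T)\geq e^{-4\beta T}\Pl(R,T)^8$ for all $R,T$, with $C$
  universal (Theorem~\ref{thm:cont}).
\item Suppose that the noise is isotropic and that
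  $\lambda_1+\dots+\lambda_k\leq-(a_1+\dots+a_k)$ on $\J$ for every $k$,
  where $a_1\leq\dots\leq a_d$ have any sign. Then $\Pl$ can be replaced
  in these bounds by the containment probability of the
  Ornstein-Uhlenbeck process $U$ with rates $a_1,\dots,a_d$. If
  $a_1\geq0$, then $\sup_{t\leq T}|X_t-Y_t|$ is stochastically dominated
  by $C\sup_{t\leq T}|U_t|$. For any signs, the worst exit rate from
  wide tubes is the sum of the expansion rates
  (Theorem~\ref{thm:spectrum}).
\end{enumerate}

Section~\ref{sec:context} discusses earlier estimates and two obstacles
to improving them. Section~\ref{sec:main} proves the comparison with the
worst linearization, first at sampling times and then in continuous
time. Section~\ref{sec:contraction} applies it to $k$-contracting
systems, and Section~\ref{sec:conclusion} lists what remains open. The
letters $C,c$ denote positive universal constants, which may change from
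line to line.

\section{Theoretical context}
\label{sec:context}

\subsection{Looseness of single-rate estimates}

The mean-square bound of~\cite{pts} and the containment bound
of~\cite{pms} depend on the drift through one contraction rate
$\lambda$. So do the recent tube estimates of Liu, Jafarpour and
Chen~\cite{ljc}, and their extension to time-varying rates and
metrics~\cite{lmyc}. These tube estimates allow state-dependent noise
and are centred on the noise-free trajectory. All these results give
radii of order at least $\sigma\sqrt{d/\lambda}$ once $\lambda T\geq1$.

This can be far from the truth. The $d$-mode Galerkin truncation of a
stochastic heat equation on $[0,\pi]$, with Dirichlet conditions and a
nonincreasing reaction term, has rates $a_i=i^2$. Single-rate estimates
then degenerate as $d\to\infty$, whereas Theorem~\ref{thm:spectrum}
keeps two trajectories within a distance of order
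$\sigma\sqrt{\log(2+T)}$, uniformly in $d$.

When the containment probability is close to one, a comparison with the
linearizations up to a constant factor follows from the Maurey-Pisier
inequality and Gaussian concentration (Lemma~\ref{lem:fluct}). These
tools do not bound small probabilities from below. Yet the containment
probability is exponentially small for long horizons, for narrow tubes
and for unstable systems. It is in this regime that a new argument is
needed.

\subsection{The noise-free trajectory is not always a good centre}

Take $\sigma=1$, write $x=(s,w)\in\R\times\R^{d-1}$, and let
\[
  f(s,w)=\Big(-s+\sqrt d\,\big(\sqrt{1+|w|^2}-1\big),\ -d\,w\Big),
  \qquad x_0=0 .
\]
The noise-free trajectory stays at $0$. Since
$\sqrt d\,|s'||w'|\leq\frac12s'^2+\frac d2|w'|^2$, the symmetric part of
the Jacobian is at most $-\frac12\operatorname{diag}(1,d,\dots,d)$. For
these rates $\E|U_1|^2\leq2$. By Theorem~\ref{thm:spectrum}, $X$
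therefore stays on $[0,1]$ in a tube of radius $C$ with probability at
least $1/2$.

On the other hand, $w$ is an Ornstein-Uhlenbeck process, and
$|w_t|^2\to1/2$ as $d\to\infty$ for each $t>0$. Hence, in probability,
\[
  s_1/\sqrt d\to(1-e^{-1})\big(\sqrt{3/2}-1\big)>0 .
\]
The noise in the fast directions moves the whole tube by a distance of
order $\sqrt d$. This is why the centre is left free in $\Pc$.

\subsection{Random linearizations are too pessimistic}

The argument of~\cite{pms} writes $f(X_t)-f(Y_t)$ as a random matrix
times $X_t-Y_t$. Such a representation cannot detect the stronger
directions. Indeed, let $Z$ be the isotropic Ornstein-Uhlenbeck process
of rate $a_1$. Then $dZ_t=J_tZ_t\,dt+dB_t$, where $J_t$ is any symmetric
matrix with eigenvalues $-a_1,\dots,-a_d$ that has $Z_t$ as an
eigenvector for $-a_1$.

A linearization that may watch the noise is thus much worse than a
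deterministic one. The content of our results is that a nonlinear drift
cannot exploit this freedom, although its Jacobian does depend on the
state.

\subsection{Results used in the proofs}

Let $\gamma_k$ be the standard Gaussian measure on $\R^k$, and $\B^k$
the closed unit ball. We use the following known results.

\begin{description}
\item[Waist inequality] (Gromov~\cite{gromov}; see
  \cite[Theorem~1.1]{klartag}). If $h:\R^m\to\R^k$ is continuous and
  $k\leq m$, there is $y\in\R^k$ such that
  \begin{equation}
    \label{eq:waist}
    \forall r>0,\quad
    \gamma_m\big(h^{-1}(y)+r\B^m\big)\geq\gamma_k(r\B^k).
  \end{equation}
  If $h$ is odd, one can take $y=0$ \cite[Theorem~4.2]{ak}.
\item[Anderson's inequality]\cite{anderson}. Translating a centred
  Gaussian vector does not increase the probability of a symmetric
  convex set, nor the expectation of an even log-concave function.
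\item[Maurey-Pisier inequality]\cite{pisier}. Let $F$ be a $C^1$
  Lipschitz map from $\R^n$ to a normed space, and $G,G'$ independent
  standard Gaussian vectors. Then
  \[
    \E\|F(G)-\E F(G)\|\leq\frac\pi2\E\|DF(G)G'\| .
  \]
\item[Gaussian concentration]\cite{lt}. An $L$-Lipschitz function of $G$
  exceeds its mean, or its median, by more than $r$ with probability at
  most $e^{-r^2/2L^2}$.
\end{description}

Combining~\eqref{eq:waist} with a transport of the Gaussian measure is a
known way to bound the volumes of fibres~\cite{klartag,ahk}. We use this
device to bound tube probabilities. The idea of replacing a nonlinear
system by the family of linear systems with matrices in $\J$ is
classical in robust control~\cite{boyd}.

\section{Comparison Theorem with the worst linearization}
\label{sec:main}

\subsection{Comparison Theorem at sampling times}

Let $Z=(Z_1,\dots,Z_N)$ be a centred Gaussian vector, with blocks $Z_j$
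and covariance $\Sigma$. Given radii $\mathbf R=(R_1,\dots,R_N)$, define
its \emph{cost} by
\begin{align}
  \I(Z,\mathbf R)
  &:=\sup_{q_1,\dots,q_N\geq0}\Big\{-\log\E\exp\Big(-\frac12\sum_j
    q_j\big(|Z_j|^2-R_j^2\big)\Big)\Big\}\nonumber\\
  &=\sup_{q_1,\dots,q_N\geq0}\Big\{\frac12\log\det\big(\Id+Q^{1/2}\Sigma
    Q^{1/2}\big)-\frac12\sum_jq_jR_j^2\Big\},\label{eq:cost}
\end{align}
where $Q$ is block diagonal with blocks $q_j\Id$. The cost is
nondecreasing in $\Sigma$, and Markov's inequality gives
\begin{equation}
  \label{eq:markov}
  \P\big(\forall j,\ |Z_j|\leq R_j\big)\leq e^{-\I(Z,\mathbf R)} .
\end{equation}

\begin{theorem}[Comparison Theorem at sampling times]
  \label{thm:sampled}
  Assume~\eqref{eq:beta}, and let $\sigma$ be any constant matrix.
  \begin{enumerate}[(a)]
  \item Let $t_1,\dots,t_N\in[0,T]$, let $H_1,\dots,H_N$ be matrices
    with $d$ columns, and let $R_1,\dots,R_N>0$ and $\kappa>1$. There
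    are deterministic $y_1,\dots,y_N$ such that
    \begin{align*}
      \P\big(\forall j,\ |H_jX_{t_j}-y_j|\leq\kappa R_j\big)
      &\geq(1-\kappa^{-2})^N\,\inf_J
        e^{-\I((H_j\xi^J_{t_j})_j,\mathbf R)}\\
      &\geq(1-\kappa^{-2})^N\,\inf_J
        \P\big(\forall j,\ |H_j\xi^J_{t_j}|\leq R_j\big).
    \end{align*}
  \item For every finite Borel measure $\nu$ on $[0,T]$,
    \[
      \sup_y\E\exp\Big(-\frac12\int|X_t-y_t|^2\,\nu(dt)\Big)\geq
      \inf_J\E\exp\Big(-\frac12\int|\xi^J_t|^2\,\nu(dt)\Big).
    \]
  \end{enumerate}
  In the odd case, both statements hold with $y=0$.
\end{theorem}

Heuristically, we stretch the tube onto the whole space and look at the
graph of the resulting function of the noise. By the waist inequality,
this graph has Gaussian area at least one for some position of the tube.
Its area element is a determinant, which involves one Jacobian at a time
and has the form found in~\eqref{eq:cost}. So if all the linearizations
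have a small cost, the graph must lie above a set of large probability.
The next Lemma makes the first step precise.

\begin{lemma}
  \label{lem:area}
  Let $F:\R^n\to\R^k$ be $C^1$ and Lipschitz. Let $\phi$ be a $C^1$
  diffeomorphism from an open set $\Omega\subset\R^k$ onto $\R^k$, with
  Lipschitz inverse $\psi$. Assume that the function
  \[
    p:=(2\pi)^{-k/2}e^{-|\phi|^2/2}\,|\det D\phi|,
  \]
  extended by $0$ outside $\Omega$, is bounded and continuous on $\R^k$.
  Then there is $y\in\R^k$ such that the map $\Theta:=\phi(F-y)$, defined
  on $O:=\{F-y\in\Omega\}$, satisfies
  \begin{equation}
    \label{eq:area}
    \int_Oe^{-|\Theta|^2/2}\,
    \det\big(\Id+D\Theta\,D\Theta^\top\big)^{1/2}\,d\gamma_n\geq1 .
  \end{equation}
  If $F$ and $\psi$ are odd, one can take $y=0$.
\end{lemma}

\begin{proof}
  Apply~\eqref{eq:waist} to $h(x,g):=F(x)-\psi(g)$ on $\R^{n+k}$. The
  fibre $h^{-1}(y)$ is the graph of $\Theta$. Let $A_r(x)$ be the set of
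  $g$ such that $(x,g)$ is within distance $r$ of this graph, and put
  $u_r(x):=\gamma_k(A_r(x))/\gamma_k(r\B^k)$. Then
  $\int u_r\,d\gamma_n\geq1$.

  Let $L$ be the Lipschitz constant of $h$. If $g\in A_r(x)$, then
  $\psi(g)$ lies in the ball of radius $Lr$ around $F(x)-y$. As $p$ is
  the density of the image of $\gamma_k$ under $\psi$, the measure
  $\gamma_k(A_r(x))$ is at most the integral of $p$ over this ball.
  Hence $u_r$ is bounded uniformly in $r\leq1$, and $u_r(x)\to0$ as
  $r\to0$ when $x\notin O$.

  Now let $x\in O$. Every $g\in A_r(x)$ is of the form
  \[
    g=\Theta(x+a)+b=\Theta(x)+D\Theta(x)a+b+o(r),\qquad
    |a|^2+|b|^2\leq r^2 .
  \]
  Therefore $A_r(x)$ is contained in the ellipsoid
  \[
    \Theta(x)+(r+o(r))\big(\Id+D\Theta(x)D\Theta(x)^\top\big)^{1/2}\B^k,
  \]
  and $\limsup_{r\to0}u_r(x)$ is at most the integrand
  of~\eqref{eq:area}. The reverse Fatou lemma concludes the proof.
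\end{proof}

To apply this to an SDE, we need finitely many Gaussian variables. Let
$\Phi^J_{t,s}$ be the transition matrix of $\dot\xi=J_t\xi$.
By~\eqref{eq:beta}, $\|\Phi^J_{t,s}\|\leq e^{\beta(t-s)}$ for $s\leq t$.

\begin{lemma}
  \label{lem:approx}
  There are finite-dimensional standard Gaussian vectors $G_n$, and
  $C^1$ Lipschitz maps $F_n$ with values in $C([0,T],\R^d)$, such that
  $F_n(G_n)\to X$ uniformly, almost surely. For every $n$ and $x$, there
  is a linearization $J$ such that $\xi^J$ has the law of $DF_n(x)G_n$
  plus an independent centred Gaussian process. In the odd case, $F_n$
  is odd.
\end{lemma}

\begin{proof}
  For a continuous path $w$ with $w_0=0$, let $X(w)$ solve
  $X_t=x_0+\int_0^tf(s,X_s)\,ds+\sigma w_t$. The function
  $z=X-\sigma w$ satisfies
  $\langle z,\dot z\rangle\leq\beta|z|^2+|z||f(t,\sigma w_t)|$. So the
  solution is global, and bounded on $[0,T]$ when $w$ stays in a bounded
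  set. Since $f$ is locally Lipschitz in $x$, the map $w\mapsto X(w)$ is
  continuous for the uniform norm.

  Let $B^n$ be the piecewise linear interpolation of $B$ on $n$ equal
  steps. It is a linear function of the vector $G_n$ of normalized
  increments. Define $F_n$ by $F_n(G_n)=X(B^n)$. By differentiable
  dependence on parameters, $F_n$ is $C^1$, and
  \[
    \big(DF_n(x)G_n\big)_t=\int_0^t\Phi^J_{t,s}\,\sigma\,dB^n_s
    =\E\big[\xi^J_t\mid G_n\big],
    \qquad J_s:=\partial_xf\big(s,F_n(x)_s\big).
  \]
  Here $x$ is fixed, so $J$ is deterministic. This gives the stated
  decomposition, and the bound on $\Phi^J$ shows that $F_n$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
  \textbf{(a)} Let $\I^*$ be the supremum of the costs over $J$, which we
  may assume finite. Apply Lemma~\ref{lem:area} to
  $F:=(H_j(F_n)_{t_j})_j$. For $\Omega$, take the product of the open
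  balls of radii $\rho_j:=\kappa R_j$, and let $\phi$ act on block $j$ by
  \[
    \phi_j(z)=\frac{\sqrt2\,z}{\sqrt{\rho_j^2-|z|^2}},\qquad
    \psi_j(g)=\frac{\rho_j\,g}{\sqrt{2+|g|^2}} .
  \]
  Put $s_j:=\rho_j^2/(\rho_j^2-|z|^2)\geq1$ and $q_j:=2s_j/\rho_j^2$.
  Then
  \[
    |\phi_j|^2=2(s_j-1),\qquad D\phi_j=\sqrt{q_j}\,\Lambda_j,\qquad
    \Lambda_j:=\Id+\frac{zz^\top}{\rho_j^2-|z|^2},
  \]
  where $\Lambda_j\succeq\Id$ and $\det\Lambda_j=s_j$. Each factor of $p$
  is a multiple of a power of $s_j$ times $e^{-s_j}$. So the assumptions
  of the Lemma hold.

  Fix $x\in O$. Let $\Sigma:=DF(x)DF(x)^\top$, and let $\Lambda$ be block
  diagonal with blocks $\Lambda_j$. By Lemma~\ref{lem:approx}, $\Sigma$
  is at most the covariance of $(H_j\xi^J_{t_j})_j$ for some $J$. Using
  $\Id\preceq\Lambda^2$ and then~\eqref{eq:cost}, we obtain
  \begin{align*}
    \det\big(\Id+\Lambda Q^{1/2}\Sigma Q^{1/2}\Lambda\big)^{1/2}
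    &\leq\det\Lambda\cdot\det\big(\Id+Q^{1/2}\Sigma Q^{1/2}\big)^{1/2}\\
    &\leq e^{\I^*}\prod_js_j\,e^{s_j/\kappa^2}.
  \end{align*}
  As $ue^{1-u}\leq1$ for all $u$, the integrand of~\eqref{eq:area} is at
  most
  \[
    e^{\I^*}\prod_js_j\,e^{1-(1-\kappa^{-2})s_j}
    \leq e^{\I^*}(1-\kappa^{-2})^{-N}.
  \]
  Hence $\gamma(O)\geq(1-\kappa^{-2})^Ne^{-\I^*}$, where $\gamma$ is the
  law of $G_n$.

  This bound does not depend on $n$, and the laws of $F(G_n)$ are tight.
  So the centres are bounded, and converge along a subsequence. The
  reverse Fatou lemma gives the first inequality, with closed balls. The
  second one is~\eqref{eq:markov}.

  \textbf{(b)} Let $\|\cdot\|$ be the norm of $L^2(\nu;\R^d)$. Choose
  finite-rank orthogonal projections $\Pi_n$ that increase to the
  identity, with ranges spanned by continuous paths. Apply
  Lemma~\ref{lem:area} to $F:=\Pi_nF_n$, with $\phi$ the identity. For
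  each $x$, Lemma~\ref{lem:approx} provides $J$ such that
  \[
    \det\big(\Id+DF(x)DF(x)^\top\big)^{-1/2}
    =\E e^{-\|\Pi_nDF_n(x)G_n\|^2/2}\geq\E e^{-\|\xi^J\|^2/2}.
  \]
  Thus the claim holds with $\Pi_nF_n(G_n)$ in place of $X$. These
  variables converge almost surely to $X$ in $L^2(\nu;\R^d)$. The
  functions $z\mapsto e^{-\|z-y\|^2/2}$ are bounded by $1$ and
  $1$-Lipschitz, so the expectations converge uniformly in $y$.

  In the odd case, $F$ and $\psi$ are odd in both parts.
\end{proof}

\begin{remark}
  The instants $t_j$ need not be distinct. Part (a) therefore covers
  time-varying linear metrics, as well as intersections of ellipsoids and
  slabs. The dimension enters only through the linear systems.
\end{remark}

\subsection{Comparison Theorem in continuous time}

\begin{theorem}[Comparison Theorem in continuous time]
  \label{thm:cont}
  Assume~\eqref{eq:beta} and that the noise is isotropic. For each
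  $\epsilon\in(0,1]$, there is $K$, depending only on $\epsilon$, such
  that the following holds for all $R>0$ and $0<\tau\leq T$.
  \begin{enumerate}[(i)]
  \item If $S(\tau)\leq R/K$ and $\beta\tau\leq1/K$, then
    \[
      \Pc\big((1+\epsilon)R,T\big)\geq e^{-KT/\tau}\,
      \Pl(R,T)^{1+\epsilon}.
    \]
  \item If $S(\tau)\leq R$ and $\beta\tau\leq1$, then
    \[
      \Pc(KR,T)\geq\tfrac14\,e^{-\epsilon T/\tau}\,\Pl(R,T)^{1+\epsilon}.
    \]
  \item There is a universal constant $C$ such that, for all $R,T>0$,
    \[
      \Pc(CR,T)\geq e^{-4\beta T}\,\Pl(R,T)^8 .
    \]
  \end{enumerate}
  In the odd case, these bounds hold with the centre $y\equiv0$.
\end{theorem}

Rescaling space does not change the Jacobians, so we take $\sigma=1$ from
now on. It\^o's formula and~\eqref{eq:beta} give
\[
  e^{-2\beta t}|\xi^J_t|^2\leq
  2\int_0^te^{-2\beta s}\langle\xi^J_s,dB_s\rangle+d\cdot t .
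\]
By the Burkholder-Davis-Gundy inequality, $S(\tau)^2\leq Cd\tau$ when
$\beta\tau\leq1$. In particular, admissible values of $\tau$ always
exist.

The main difficulty is that Theorem~\ref{thm:sampled} produces a rare
event. An excursion between two sampling times is also rare, but over a
long horizon it may be much more likely than that event. We shall
therefore cut time into stages, short enough for excursions to be
negligible and long enough for a restart to be cheap.

Let $\I(R,T)$ be the supremum of $\I((\xi^J_{t_j})_j,(R,\dots,R))$ over
all linearizations and all finite families of instants in $[0,T]$.
By~\eqref{eq:markov},
\begin{equation}
  \label{eq:IP}
  e^{-\I(R,T)}\geq\Pl(R,T).
\end{equation}

\begin{lemma}
  \label{lem:cost}
  \begin{enumerate}[(a)]
  \item $\I(R,T+T')\geq\I(R,T)+\I(R,T')$ and
    $\Pl(R,T+T')\leq\Pl(R,T)\Pl(R,T')$.
  \item If $S(\tau)\leq R$, then $\I(R,\tau)=0$.
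  \item Let $t_j\in[0,T]$, with $R_j=S(\tau)$ if $t_j\leq\tau$ and
    $R_j=R$ otherwise. Then $\I((\xi^J_{t_j})_j,\mathbf R)\leq\I(R,T)$
    for every $J$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), concatenate two linearizations $J$ and $J'$ at time $T$. Given
  the past, the process after time $T$ is a deterministic translate of a
  copy of $\xi^{J'}$. Now apply Anderson's inequality.

  For (b), use $\log\det(\Id+\cdot)\leq\operatorname{tr}(\cdot)$
  in~\eqref{eq:cost}. For (c), Fischer's inequality bounds the
  determinant in~\eqref{eq:cost} by the product of the determinants for
  the instants $t_j\leq\tau$ and for the instants $t_j>\tau$. The first
  group contributes at most $0$, as in (b).
\end{proof}

Let $X^{s,x}$ be the solution started from $x$ at time $s$, and put
$m_{s,t}(x):=\E X^{s,x}_t$. Driving two solutions by the same noise shows
that $m_{s,t}$ is $e^{\beta(t-s)}$-Lipschitz. Define
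\[
  v(\delta):=\sup_J\sup_{t\leq\delta}\|\Cov\xi^J_t\|
  \leq\min\big(S(\delta)^2,\ \delta e^{2\beta\delta}\big).
\]

\begin{lemma}
  \label{lem:fluct}
  The path $t\mapsto m_{s,t}(x)$ is continuous, and for all $\delta,r>0$,
  \[
    \P\Big(\sup_{s\leq t\leq s+\delta}|X^{s,x}_t-m_{s,t}(x)|
    >2S(\delta)+r\Big)\leq e^{-r^2/2v(\delta)} .
  \]
\end{lemma}

\begin{proof}
  Use Lemma~\ref{lem:approx} on $[s,s+\delta]$, with the uniform norm.
  The map $F_n$ is $\sqrt{v(\delta)}$-Lipschitz, and
  $\E\|DF_n(x')G_n\|\leq S(\delta)$ for every $x'$. The Maurey-Pisier
  inequality and concentration give the bound for
  $\|F_n(G_n)-\E F_n(G_n)\|$. Since $F_n(G_n)$ converges almost surely,
  this bound shows that the means are bounded, and then that the
  convergence holds in $L^1$. The conclusion passes to the limit.
\end{proof}

The next Lemma is an instance of coupling by change of measure, a
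technique due to Arnaudon, Thalmaier and Wang~\cite{atw}.

\begin{lemma}
  \label{lem:steer}
  Let $\beta\tau\leq1$, $|x-z|\leq\rho$ and $\eta\in(0,1]$. There are a
  process $\tilde X$ and a probability $\Q$ such that
  \begin{itemize}
  \item under $\Q$, the process $\tilde X$ has the law of $X^{s,x}$;
  \item $|\tilde X_t-X^{s,z}_t|\leq e^{\beta\tau}\rho$ for all $t\geq s$,
    and $\tilde X_t=X^{s,z}_t$ for $t\geq s+\tau$;
  \item $\Q(\mathcal A)\geq\P(\mathcal A)^{1+\eta}
    \exp\big(-e^2\rho^2/(\eta\tau)\big)$ for every event $\mathcal A$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $\tilde X$ start from $x$ and solve
  $d\tilde X_t=f(t,\tilde X_t)\,dt+u_t\,dt+dB_t$, where
  \[
    u_t:=-\frac{\tilde X_t-X^{s,z}_t}{s+\tau-t}\quad(t<s+\tau),\qquad
    u_t:=0\quad(t\geq s+\tau).
  \]
  By~\eqref{eq:beta} and Gr\"onwall's lemma,
  $|\tilde X_t-X^{s,z}_t|\leq e^{\beta\tau}\rho\,(s+\tau-t)/\tau$ before
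  time $s+\tau$. This gives the second point, and
  $\int|u_t|^2dt\leq\mathcal E:=e^2\rho^2/\tau$.

  Let $\Q$ be the Girsanov measure under which $B+\int u$ is a Brownian
  motion. For $p'>1$, one has
  $\E_\Q(d\P/d\Q)^{p'}\leq e^{p'(p'-1)\mathcal E/2}$. H\"older's
  inequality with $p'=1+1/\eta$ yields
  $\P(\mathcal A)\leq\Q(\mathcal A)^{1/(1+\eta)}e^{\mathcal E/2\eta}$,
  which implies the third point.
\end{proof}

\begin{lemma}
  \label{lem:master}
  Let $\eta\in(0,1]$, $\kappa>1$ and $\ell:=-\log(1-\kappa^{-2})$, and
  let $M\geq1$ be an integer. There is $K_0=K_0(\eta,\kappa,M)$ with the
  following property. Suppose that $T/\tau$ is a positive integer, that
  $\beta\tau\leq1$, that $S:=S(\tau)\leq R$, and that
  \[
    r\geq\max\Big(K_0S,\ \frac{4e^2\kappa R}{\eta\sqrt M}\Big).
  \]
  Then, with $\rho:=e^{\beta\tau}\kappa(R+S)+2S+r$,
  \[
    \Pc(\rho,T)\geq\frac14\exp\Big(-(1+2\eta)
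    \big(\I(R,T)+M\ell\,T/\tau\big)\Big).
  \]
\end{lemma}

\begin{proof}
  Set $\delta:=\tau/M$, $N:=T/\delta$, $b:=r^2/2v(\delta)$ and
  $\mathcal E:=e^2\kappa^2R^2/\tau$. The two bounds on $v(\delta)$ give
  $b\geq K_0^2/2$ and $b\geq8\mathcal E/\eta^2$. If $K_0$ is large
  enough, it follows that
  \begin{equation}
    \label{eq:b}
    b\geq2M\ell,\qquad be^{-b/2}\leq\ell,\qquad
    \log4+\mathcal E/\eta\leq\eta b/4 .
  \end{equation}

  \emph{Choice of the stages.} The function
  $\chi(n):=\I(R,n\delta)+n\ell$ is nondecreasing and superadditive, and
  $\chi(M)=M\ell\leq b/2$ by Lemma~\ref{lem:cost}. Let $n$ be the largest
  integer in $[M,N]$ with $\chi(n)\leq b/2$. Cut $[0,T]$ into $k+1$
  stages of $n$ steps of length $\delta$, except that the last stage may
  have fewer steps. We claim that
  \begin{equation}
    \label{eq:k}
    kb/4\leq\chi(N).
  \end{equation}
  Indeed, if $k\geq1$, then $\chi(n+1)>b/2$ and
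  $N\geq kn+1\geq(k+1)(n+1)/2$. So $\lfloor N/(n+1)\rfloor\geq k/2$, and
  superadditivity gives~\eqref{eq:k}.

  \emph{One stage, started from the centre.} We build $y$ stage by stage.
  Consider a stage with instants $t_j=s+j\delta$, $0\leq j\leq n'$. Let
  $z$ be the value of $y$ already chosen at time $s$, with $z=x_0$ for
  the first stage, and write $X':=X^{s,z}$. Put $R_j:=S$ for $j\leq M$
  and $R_j:=R$ otherwise. By Theorem~\ref{thm:sampled}(a) and
  Lemma~\ref{lem:cost}(c), there are points $z_1,\dots,z_{n'}$ such that
  \begin{equation}
    \label{eq:event}
    \P\big(\forall j\geq1,\ |X'_{t_j}-z_j|\leq\kappa R_j\big)
    \geq e^{-\chi(n')}.
  \end{equation}
  With $z_0:=z$, define $y_t:=m_{t_j,t}(z_j)$ on $[t_j,t_{j+1})$, and
  $y_{t_{n'}}:=z_{n'}$.

  Call step $j$ \emph{bad} if $|X'_t-m_{t_j,t}(X'_{t_j})|>2S+r$ for some
  $t\in[t_j,t_{j+1}]$. Note that $n'\ell\leq\chi(n')\leq b/2$. By
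  Lemma~\ref{lem:fluct}, the Markov property and~\eqref{eq:b}, the
  probability that some step is bad is at most
  \[
    n'e^{-b}\leq\frac b{2\ell}\,e^{-b/2}\,e^{-\chi(n')}
    \leq\frac12e^{-\chi(n')}.
  \]
  Let $\mathcal A$ be the event in~\eqref{eq:event} intersected with the
  absence of bad steps. Then $\P(\mathcal A)\geq\frac12e^{-\chi(n')}$. On
  $\mathcal A$, the Lipschitz bound on $m$ shows that $|X'_t-y_t|$ is at
  most
  \begin{itemize}
  \item $e^{\beta\tau}\kappa S+2S+r$ at the times $t\leq s+\tau$ of the
    stage;
  \item $e^{\beta\tau}\kappa R+2S+r$ during the whole stage;
  \item $\kappa R$ at the end of the stage.
  \end{itemize}

  \emph{One stage, started near the centre.} Let $|x-z|\leq\kappa R$, and
  take $\tilde X$ from Lemma~\ref{lem:steer}. On $\mathcal A$, one has
  $|\tilde X_t-y_t|\leq\rho$ during the whole stage. Every stage but the
  last lasts at least $\tau$, so in such a stage $\tilde X$ also ends
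  within $\kappa R$ of $y$. Hence $X^{s,x}$ has these properties with
  probability at least
  \[
    \tfrac14\,e^{-(1+\eta)\chi(n')-\mathcal E/\eta}.
  \]

  \emph{Conclusion.} The first stage starts from the centre, so it does
  not pay $\mathcal E/\eta$. By the Markov property and superadditivity,
  \[
    \Pc(\rho,T)\geq\frac14\exp\Big(-(1+\eta)\chi(N)
    -k\big(\log4+\mathcal E/\eta\big)\Big).
  \]
  The last term is at most $\eta\chi(N)$ by~\eqref{eq:b}
  and~\eqref{eq:k}. In the odd case, all the $z_j$ can be taken equal to
  $0$, and $m_{s,t}(0)=0$, so $y\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
  We prove (i) and (ii) with $e^{-\I(R,T)}$ in place of $\Pl(R,T)$, which
  is stronger by~\eqref{eq:IP}. Replace $\tau$ by
  $T/\lceil T/\tau\rceil$. This preserves the assumptions and at most
  doubles $T/\tau$.

  \textbf{(i)} Apply Lemma~\ref{lem:master} with $\eta=\epsilon/10$,
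  $\kappa=1+\eta$, $r=\eta R$ and
  $M=\lceil(4e^2\kappa/\eta^2)^2\rceil$. Its assumptions hold if
  $K\geq\max(1,K_0)/\eta$, and then
  \[
    \rho\leq\big(e^\eta(1+\eta)^2+3\eta\big)R\leq(1+\epsilon)R .
  \]
  Since $T/\tau\geq1$, enlarging $K$ absorbs the factor $1/4$ and the
  term in $M\ell$.

  \textbf{(ii)} Apply Lemma~\ref{lem:master} with $\eta=\epsilon/2$,
  $M=1$, $\kappa$ so large that $\ell\leq\epsilon/4$, and
  $r=\max(K_0,4e^2\kappa/\eta)R$.

  \textbf{(iii)} Let $g$ be a standard Gaussian variable. The function
  $\pi(t):=\Pl(R,t)$ has the following properties.
  \begin{enumerate}[(P1)]
  \item $\pi(t+t')\leq\pi(t)\pi(t')$, and $\pi(t)\to1$ as $t\to0$.
  \item $\pi(t)\leq e^{-\I(R,t)}$.
  \item $\pi(t)\leq\P(\sqrt{v(t)}\,|g|\leq R)$.
  \item If $\pi(t)\geq1/2$ and $\beta t\leq1$, then $S(t)\leq C_0R$, where
    $C_0\geq1$ is universal.
  \end{enumerate}
  Here (P1) follows from Lemma~\ref{lem:cost} and $S(t)\to0$, and (P2)
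  is~\eqref{eq:IP}. For (P3), keep one instant and one direction. For
  (P4), the $L^2$ norm of a norm of a Gaussian vector is at most a
  universal multiple of its median, by concentration. We use nothing else
  about $\pi$.

  Suppose first that $\pi(T)\geq1/2$ and $\beta T\leq1$. By (P3),
  $u:=R/\sqrt{v(T)}$ is at least $2/3$, so
  \[
    1-\pi(T)\geq\P(|g|>u)\geq e^{-C_1^2u^2/2}
  \]
  for a universal $C_1$. Lemma~\ref{lem:fluct} with $r=C_1R$, together
  with (P4), gives $\Pc((2C_0+C_1)R,T)\geq\pi(T)$.

  Otherwise, $L:=\beta T+\log_2(1/\pi(T))$ is at least $1$. Let $k\geq2$
  be the least integer with $\pi(T/k)\geq1/2$ and $\beta T/k\leq1$. By
  minimality and (P1), either $k-1<\beta T$ or $\pi(T)\leq2^{-(k-1)}$.
  Hence $k\leq2L$. Apply the form of (ii) just proved, with $\epsilon=1$,
  radius $C_0R$ and $\tau=T/k$. Using (P4) and (P2), we get
  \[
    \Pc(KC_0R,T)\geq\tfrac14e^{-2L}\pi(T)^2\geq e^{-4L}\pi(T)^2
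    \geq e^{-4\beta T}\pi(T)^8 .\qedhere
  \]
\end{proof}

\section{Link with $k$-contraction theory}
\label{sec:contraction}

Fix real numbers $a_1\leq\dots\leq a_d$, and let $\J$ be the set of all
matrices $J$ such that
\begin{equation}
  \label{eq:spec}
  \forall k\leq d,\quad
  \lambda_1(J)+\dots+\lambda_k(J)\leq-(a_1+\dots+a_k).
\end{equation}
Then~\eqref{eq:beta} holds with $\beta=\max(0,-a_1)$. The $k$-th
inequality bounds the growth of $k$-dimensional volumes, and is the
standard condition of $k$-contraction theory~\cite{muldowney,wkm}. In
terms of the singular values $s_1\geq\dots\geq s_d$, it gives
\begin{equation}
  \label{eq:compound}
  \prod_{i\leq k}s_i\big(\Phi^J_{t,s}\big)\leq
  e^{-(a_1+\dots+a_k)(t-s)} .
\end{equation}
The eigenvectors of the Jacobian may depend on $t$ and $x$ in any way,
and its skew-symmetric part is unrestricted.

Let $A:=\operatorname{diag}(a_1,\dots,a_d)$, and define
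\[
  dU_t=-AU_t\,dt+\sigma\,dB_t,\quad U_0=0,\qquad
  \Po(R,T):=\P\Big(\sup_{t\leq T}|U_t|\leq R\Big).
\]
Note that $U$ is one of the processes $\xi^J$.

\begin{theorem}[Comparison Theorem for the contraction spectrum]
  \label{thm:spectrum}
  Assume that the noise is isotropic and that all the Jacobians of $f$
  satisfy~\eqref{eq:spec}.
  \begin{enumerate}[(a)]
  \item Theorem~\ref{thm:sampled}, with $H_j=\Id$, holds with $U$ in
    place of the worst $\xi^J$. Theorem~\ref{thm:cont} holds with $\Po$
    in place of $\Pl$. Moreover, $S(\tau)^2\leq C\E|U_\tau|^2$ when
    $|a_1|\tau\leq1$.
  \item If $a_1\geq0$ and $Y$ is an independent copy of $X$, then, for
    all $R,T>0$,
    \[
      \P\Big(\sup_{t\leq T}|X_t-Y_t|\leq CR\Big)\geq
      \P\Big(\sup_{t\leq T}|U_t|\leq R\Big).
    \]
  \item Let $\mu_f(R):=\limsup_{T\to\infty}-T^{-1}\log\Pc(R,T)$ be the
    exit rate. Then
    \[
      \lim_{R\to\infty}\ \sup_f\mu_f(R)=\sum_{i=1}^d\max(0,-a_i),
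    \]
    where the supremum is over all drifts satisfying~\eqref{eq:spec}.
  \end{enumerate}
\end{theorem}

It remains to compare linear systems with one another. The first Lemma
says that rotating the eigenvectors can only help, as far as quadratic
penalties are concerned. We still take $\sigma=1$.

\begin{lemma}
  \label{lem:major}
  For every linearization $J$, all instants $t_j$ and all $q_j\geq0$,
  \[
    \E\exp\Big(-\frac12\sum_jq_j|\xi^J_{t_j}|^2\Big)\geq
    \E\exp\Big(-\frac12\sum_jq_j|U_{t_j}|^2\Big).
  \]
\end{lemma}

\begin{proof}
  On a partition that contains the $t_j$, replace $\xi^J$ by the
  recursion
  \[
    \zeta_{t+h}=\Phi^J_{t+h,t}\zeta_t+(B_{t+h}-B_t),
  \]
  and do the same for $U$. These approximations converge in $L^2$ as the
  mesh goes to $0$, so it suffices to compare them.

  Weight the law of $\zeta$ by the factors $e^{-q_j|\zeta_{t_j}|^2/2}$
  met so far. The result is $w^{-1/2}\mathcal N(0,P)$ for some $w>0$ and
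  $P\succeq0$. If $p_1\geq\dots\geq p_d$ are the eigenvalues of $P$, put
  \[
    D_k:=w\,p_1\cdots p_k,\qquad 0\leq k\leq d .
  \]
  Let $\bar D_k$ be the same quantities for $U$. We show by induction
  that $D_k\leq\bar D_k$ for all $k$. The case $k=0$ is the Lemma. We use
  the identity
  \[
    \log(1+x)=\int_0^\infty\log\max(1,x/u)\,\omega(du),\qquad
    \omega(du):=\frac{du}{(1+u)^2},
  \]
  in which $\omega$ is a probability measure. There are three operations
  to check.

  \emph{Flow:} $P$ becomes $\Phi P\Phi^\top$. By~\eqref{eq:compound} and
  the submultiplicativity of the norms of exterior powers, $D_k$ is
  multiplied by at most $e^{-2(a_1+\dots+a_k)h}$. Equality holds for $U$,
  whose matrix $P$ stays diagonal with nonincreasing entries under all
  three operations.

  \emph{Noise:} $P$ becomes $P+h\,\Id$, so $D_k$ becomes
  $D_k'=h^kw\prod_{i\leq k}(1+p_i/h)$. As the $p_i$ are ordered,
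  \[
    \log D'_k=k\log h+\int\log\max_{0\leq j\leq k}
    \big(D_j\,(hu)^{-j}\big)\,\omega(du).
  \]

  \emph{Penalty:} $w$ becomes $w\det(\Id+qP)$ and $P$ becomes
  $P(\Id+qP)^{-1}$. So $D_k$ becomes $D'_k=D_k\prod_{i>k}(1+qp_i)$, and
  \[
    \log D'_k=\int\log\max_{k\leq j\leq d}
    \big(D_j\,(q/u)^{j-k}\big)\,\omega(du).
  \]
  In the last two cases, $D'_k$ is a nondecreasing function of
  $(D_0,\dots,D_d)$, and it is the same function for both systems. The
  induction follows.
\end{proof}

The second Lemma is a maximal inequality without any dependence on the
dimension.

\begin{lemma}
  \label{lem:max}
  If $|a_1|\tau\leq1$, then $S(\tau)^2\leq C\E|U_\tau|^2$. If
  $\beta\tau\leq1$, then $S(\tau)^2\leq C\E\sup_{t\leq\tau}|U_t|^2$.
\end{lemma}

\begin{proof}
  Let $H(u):=\sum_ie^{-2a_iu}$ and $V(\tau):=\int_0^\tau H=\E|U_\tau|^2$.
  Weak log-majorization implies weak majorization~\cite{moa}.
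  So~\eqref{eq:compound} bounds the squared Hilbert-Schmidt norm of
  $\Phi^J_{t,s}$ by $H(t-s)$.

  \emph{Short times.} Let $|a_1|\tau\leq1$, so that
  $\tau\leq e^2V(\tau)$. It suffices to bound
  \[
    \tilde\xi_t:=e^{-\beta t}\xi^J_t
    =\int_0^t\Psi_{t,u}\,e^{-\beta u}\,dB_u,
    \qquad \Psi_{t,u}:=e^{-\beta(t-u)}\Phi^J_{t,u},
  \]
  where $\|\Psi_{t,u}\|\leq1$. For $t\in[0,\tau)$ and $k\geq0$, set
  \[
    h_k:=2^{-k}\tau,\quad t_k:=h_k\lfloor t/h_k\rfloor,\quad
    s_k:=\max(0,t_k-h_k),\quad \eta_k:=\Psi_{t_k,s_k}\tilde\xi_{s_k}.
  \]
  Then $\eta_0=0$ and $\eta_k\to\tilde\xi_t$. Moreover,
  $0\leq s_{k+1}-s_k\leq h_k$, and
  \[
    \eta_{k+1}=\Psi_{t_{k+1},t_k}\eta_k+\zeta_k,\qquad
    \zeta_k:=\int_{s_k}^{s_{k+1}}\Psi_{t_{k+1},u}\,e^{-\beta u}\,dB_u .
  \]
  The vector $\zeta_k$ is independent of $\eta_k$, and
  $\Cov\zeta_k\preceq h_k\Id$. In its integral, $t_{k+1}-u$ belongs to
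  $[h_{k+1},3h_{k+1}]\cap[0,\tau]$. Hence $\E|\zeta_k|^2\leq V_k$, where
  $V_k$ is the integral of $H$ over that interval. A point lies in at
  most two such intervals, so $\sum_kV_k\leq2V(\tau)$.

  Let $g_k$ be the component of $\zeta_k$ in the direction of
  $\Psi_{t_{k+1},t_k}\eta_k$, or $0$ if this vector vanishes. Given
  $\eta_k$, it is a centred Gaussian variable of variance at most $h_k$,
  and
  \[
    |\eta_{k+1}|^2\leq|\eta_k|^2+2|\eta_k||g_k|+|\zeta_k|^2 .
  \]
  These variables depend on $t$ only through $t_{k+1}$, which takes
  $2^{k+1}$ values. Denote by a star the maximum of the norm over $t$.
  Concentration and a union bound give
  \[
    \E(g_k^*)^2\leq C(k+1)h_k,\qquad
    \E(\zeta^*_k)^2\leq 2V_k+C(k+1)h_k .
  \]
  For each $n$, the variable $\eta^*:=\max_{k\leq n}\eta_k^*$ satisfies
  $(\eta^*)^2\leq2\eta^*\sum_kg^*_k+\sum_k(\zeta^*_k)^2$. Therefore
  \[
    \eta^*\leq2\sum_kg_k^*+\Big(\sum_k(\zeta_k^*)^2\Big)^{1/2}.
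  \]
  The $L^2$ norm of the right-hand side is at most
  $C(\sqrt\tau+\sqrt{V(\tau)})$. Letting $n\to\infty$ proves the first
  claim.

  \emph{Long times.} The only remaining case is $a_1\tau>1$. Put
  $\tau_0:=1/a_1$ and $n:=\lceil\tau/\tau_0\rceil\geq2$. Let $Z_j$ be the
  maximal norm, on the $j$-th interval of length $\tau_0$, of the linear
  process restarted from $0$. The flow contracts by $e^{-1}$ on each
  interval, so $\sup_{t\leq\tau}|\xi^J_t|\leq3\max_{j\leq n}Z_j$. By the
  first claim and concentration,
  \begin{equation}
    \label{eq:long}
    S(\tau)^2\leq C\big(V(\tau_0)+\tau_0\log n\big).
  \end{equation}
  Clearly $V(\tau_0)\leq\E\sup_{t\leq\tau}|U_t|^2$. Let $U^1$ be the first
  coordinate of $U$. The variables
  $U^1_{j\tau_0}-e^{-1}U^1_{(j-1)\tau_0}$, $1\leq j\leq n-1$, are
  independent centred Gaussians of variance $(1-e^{-2})\tau_0/2$. Hence
  $\E\sup_{t\leq\tau}|U_t|^2\geq c\tau_0\log n$ as well.
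\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
  \textbf{(a)} By Lemma~\ref{lem:major}, $U$ has the largest cost among
  the linearizations. With~\eqref{eq:markov}, this gives the claim on
  Theorem~\ref{thm:sampled}(a), and $e^{-\I(R,T)}\geq\Po(R,T)$. The
  latter inequality is all that parts (i) and (ii) of
  Theorem~\ref{thm:cont} require. The claim on
  Theorem~\ref{thm:sampled}(b) follows from Lemma~\ref{lem:major} by
  approximating $\nu$ weakly by finitely supported measures, for each
  fixed $J$.

  For part (iii), we check (P1)--(P4) for $\pi(t):=\Po(R,t)$. Property
  (P1) is Lemma~\ref{lem:cost} for the set $\{-A\}$, and (P2) has just
  been proved. Property (P3) holds because $v(t)=\E(U^1_t)^2$,
  by~\eqref{eq:compound} with $k=1$. Property (P4), and the bound on
  $S(\tau)$, follow from Lemma~\ref{lem:max}.

  \textbf{(b)} Here $\beta=0$, so (a) and~\eqref{eq:two} give
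  \[
    \P\Big(\sup_{t\leq T}|X_t-Y_t|\leq CR\Big)\geq\Po(4R,T)^{16}
    \geq\Po(4R,16T).
  \]
  The process $\tilde U_t:=U_{16t}/4$ is an Ornstein-Uhlenbeck process
  with rates $16a_i\geq a_i$. The square of a coordinate of rate $a$
  solves $dZ=(1-2aZ)\,dt+2\sqrt Z\,dW$. By the one-dimensional comparison
  theorem \cite[Chapter~IX, \S3]{ry}, we can couple the independent
  coordinates so that $|\tilde U_t|\leq|U_t|$ for all $t$. Thus
  $\Po(4R,16T)\geq\Po(R,T)$.

  \textbf{(c)} Let $h:=\sum_i\max(0,-a_i)$, and let $\mu_U(R)$ be the exit
  rate for $f(x)=-Ax$. Looking only at the unstable coordinates at time
  $T$ shows that $\mu_U(R)\geq h$.

  Conversely, $\mu_U(R)$ is at most the sum of the exit rates of the
  coordinates from $(-R/\sqrt d,R/\sqrt d)$. The $i$-th rate is the
  principal Dirichlet eigenvalue of
  $-\frac12\partial_x^2+\frac12(a_i^2x^2-a_i)$ on this interval. As
  $R\to\infty$, it decreases to $(|a_i|-a_i)/2$. So $\mu_U(R)\to h$.

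  Finally, fix $\tau>0$ with $\beta\tau\leq1$. For $R\geq S(\tau)$, part
  (a) and Theorem~\ref{thm:cont}(ii) give
  \[
    \sup_f\mu_f(KR)\leq\epsilon/\tau+(1+\epsilon)\mu_U(R).
  \]
  Let $R\to\infty$, and then $\epsilon\to0$.
\end{proof}

\begin{remark}
  The bound (i) is asymptotically exact for large systems. Repeat each of
  $d_0$ given rates $n$ times, and take $R^2=nR_0^2$. Since
  $S(\tau)^2\leq Cnd_0\tau$, the time $\tau$ can be chosen independently
  of $n$, and so can the factor $e^{-KT/\tau}$. On the other hand,
  $-\log\Po(R,T)\geq c'n$ for some $c'>0$ as soon as $R_0^2$ is below the
  mean square norm at time $T$ of one copy of the $d_0$ modes. In this
  regime, the least contained nonlinear system is the diagonal linear
  one, to leading order in both the radius and the exponent.
\end{remark}

\begin{remark}
  Part (c) is a noisy counterpart of Ruelle's entropy
  inequality~\cite{ruelle} and of the known lower bounds on the mass that
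  survives in open dynamical systems~\cite{dwy}. It uses uniform
  expansion rates rather than Lyapunov exponents. In return, it needs no
  invariant measure and no modulus of continuity for the Jacobian.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a nonlinear system with additive noise is nearly as
contained as the worst of its deterministic linearizations. This reduces
containment estimates to questions on Gaussian processes. For isotropic
noise, it replaces the single rate of~\cite{pms} by the whole contraction
spectrum, and it also covers systems with unstable directions.

Several questions remain open. We obtain an exact comparison for
quadratic penalties only, and we do not know whether $\Pc\geq\Po$ holds
without any loss under~\eqref{eq:spec}. Outside the odd case, the centre
of the tube comes from a topological argument, and it would be useful to
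compute it. The continuous-time theorem uses isotropic noise, to steer
the system between stages. Degenerate noise in continuous time,
state-dependent noise and non-Euclidean norms call for further ideas.

\end{document}
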